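# A Short Proof of the Stability Characterization of Non-I.I.D. Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnability in the general learning setting is characterized by stability. For stationary β-mixing samples, Gao, Niu and Zhou (2016) state that a problem is learnable if and only if it has a universally average stable AERM (Asymptotic Empirical Risk Minimizer). In this paper, we give a short, self-contained proof. We take widely spaced sample points, cut them into blocks, and train on the block that is largest in a fixed order. Symmetry among the blocks gives stability, and one comparison with a random resample gives the AERM property. The algorithm is deterministic and stable at every index, and the mixing may be arbitrarily slow. In addition, we show that an identity used in the original proof fails for dependent data; our proof needs it only for i.i.d. data.

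**Keywords:** Learning theory, β-mixing sequence, learnability, stability, resampling

## 1. Introduction

A basic task of learning theory is to decide which problems can be learned at a rate that does not depend on the data distribution. Uniform convergence settles the question for binary classification, but not for general bounded losses. There, for i.i.d. samples, learnability amounts to the existence of a stable AERM (Shalev-Shwartz et al., 2010).

Data collected over time are seldom independent, and Gao et al. (2016, Theorem 14) extended the characterization to stationary β-mixing sequences. Their proof of necessity uses three blocking arguments. The first gives a law of large numbers. The second gives a converse lemma, stating that the minimal empirical risk converges in $L^1$ to the minimal risk. The third shows that training on a prefix of the sample generalizes.

We present a proof that needs none of these three results. It rests on two observations.

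- A few evenly spaced sample points have nearly the same law as a few randomly drawn ones. The random ones form an i.i.d. sample from the empirical distribution, so a learner run on them nearly minimizes the empirical risk.
- Among $M$ i.i.d. blocks, a given block is strictly the largest with probability at most $1/M$. Training on the largest block is therefore stable, and it multiplies the expected excess risk by at most $M$.

### 1.1. Related Work

The closest work besides Gao et al. (2016) is Shalev-Shwartz et al. (2010), who gave two constructions for i.i.d. data. The deterministic one relies on their converse lemma, and its stability is averaged over the indices. The other is short and stable at every index, but it is randomized. Our algorithm is both deterministic and stable at every index, with no converse lemma.

Several ingredients are borrowed. Running a learner on the empirical distribution is an idea of Shalev-Shwartz et al. (2010, Lemma 24), also used by Gao et al. (2016, Lemma 25) and Wang et al. (2016). Lemma 7 below is the standard i.i.d. stability argument (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), and the decomposition in Section 4.3 follows the latter paper. Lemma 2 begins with the simplest case of the independent block technique (Yu, 1994). Using disjoint blocks to limit the influence of one point is familiar from Nissim et al. (2007), and the insensitivity of an extreme element underlies min-wise hashing (Broder, 1997). Our contribution is to use the largest block in place of random bits, and to compare the spaced points directly with the resample.

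## 2. Preliminaries

### 2.1. Mixing Sequence

Distances between laws are in total variation, $\sup_F|\mu(F)-\nu(F)|$. If two laws are within $\delta$ and $|f|\le B$, then the two expectations of $f$ are within $2B\delta$.

**Definition 1** *The $m$-th β-mixing coefficient of a stationary sequence $\{Z_t\}_{t\in\mathbb Z}$ is the distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge m}$ and the product of their laws.*

This is the usual equivalent of the definition by conditional probabilities. Fix a measurable instance space $\mathcal Z$ and nonnegative numbers $\beta(m)\to0$. Let $\Lambda$ be the class of stationary sequences on $\mathcal Z$ whose coefficients are at most $\beta(m)$. It contains every i.i.d. sequence.

A sample $S=(z_1,\dots,z_n)$ consists of the values of a sequence in $\Lambda$ at fixed times $t_1<\dots<t_n$, which need not be consecutive. We write $P$ for the marginal law and $[n]=\{1,\dots,n\}$. Put

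$$g=\lfloor\sqrt n\rfloor,\qquad \delta(q,n)=q\,\beta(g)+\frac{q(q+1)}{\sqrt n}.$$

For each fixed $q$, we have $\delta(q,n)\to0$ as $n\to\infty$.

**Lemma 2** *Let $q\le\sqrt n$, and let $I_0,\dots,I_q$ be uniform on $[n]$, independent of each other and of $S$. Define the grid and the resample by*

$$G=(z_g,z_{2g},\dots,z_{qg}),\qquad U=(z_{I_1},\dots,z_{I_q}).$$

*Then the laws of $(G,z_{I_0})$ and $(U,z_{I_0})$ are both within $\delta(q,n)$ of $P^{q+1}$.*

**Proof:** First take $q+1$ fixed indices that are pairwise at least $g$ apart. Replacing the latest of these points by an independent copy changes their joint law by at most $\beta(g)$. By induction, that law is within $q\beta(g)$ of $P^{q+1}$.

Now consider the indices of either vector in the statement. Two grid indices are at least $g$ apart, and any other pair is closer than $g$ with probability at most $2g/n$. Hence some pair is closer than $g$ with probability at most $q(q+1)/\sqrt n$. Conditioning on the indices completes the proof. ■

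### 2.2. Learning Setting

A problem consists of a hypothesis space $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[-B,B]$. For a distribution $Q$ on $\mathcal Z$, let

$$R_Q(h)=E_{z\sim Q}[l(h,z)],\qquad R_Q^*=\inf_{h\in\mathcal H}R_Q(h).$$

We write $R,R^*$ when $Q=P$, and $\hat R_S,\hat R_S^*$ when $Q$ is the empirical distribution of $S$. An algorithm is a deterministic map $S\mapsto\mathscr A_S\in\mathcal H$. As usual, $l(h,\cdot)$, $\hat R^*_S$ and $(S,z)\mapsto l(\mathscr A_S,z)$ are assumed measurable.

**Definition 3** *An algorithm is consistent, is an AERM, or generalizes if, respectively,*

$$E[R(\mathscr A_S)-R^*],\qquad E[\hat R_S(\mathscr A_S)-\hat R_S^*],\qquad E\big|R(\mathscr A_S)-\hat R_S(\mathscr A_S)\big|$$

*tends to $0$ as $n\to\infty$. It generalizes on average if $E[R(\mathscr A_S)-\hat R_S(\mathscr A_S)]\to0$.*

A property holds *universally* if the convergence is uniform over $\Lambda$ and the sampling times. Below, AERM always means universal AERM. A problem is *learnable* if it has a universally consistent algorithm. It is *i.i.d. learnable* if some algorithm is consistent uniformly over i.i.d. sequences.

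Since $E[\hat R_S^*]\le E[\hat R_S(h)]=R(h)$ for all $h$, every algorithm satisfies

$$E[R(\mathscr A_S)-R^*]\le E[R(\mathscr A_S)-\hat R_S(\mathscr A_S)]+E[\hat R_S(\mathscr A_S)-\hat R_S^*].\tag{1}$$

## 3. Characterization of Non-I.I.D. Learnability

### 3.1. Stability

Let $z\sim P$ be independent of $S$, and let $S^{i,z}$ be $S$ with $z_i$ replaced by $z$.

**Definition 4** *(Gao et al., 2016) An algorithm is average stable if*

$$\max_{i\in[n]}\big|E[l(\mathscr A_S,z)-l(\mathscr A_{S^{i,z}},z)]\big|\to0\quad\text{as }n\to\infty.$$

### 3.2. Main Results

**Theorem 5** *For any bounded loss and any $\beta(m)\to0$, the following are equivalent:*

- *(a) the problem is learnable;*
- *(b) there is a universally average stable AERM;*
- *(c) there is a universally consistent AERM;*
- *(d) the problem is i.i.d. learnable.*

*When they hold, a single algorithm satisfies (b) and (c) and universally generalizes on average.*

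The equivalence (a)⇔(b) is Theorem 14 of Gao et al. (2016). The proof is given in Section 4.2 and uses only Lemma 2 and Eq. (1).

Gao et al. adopt symmetric algorithms as a simplifying convention, but the algorithm in their proof of necessity reads a prefix of the sample and so depends on the order. Ours also depends on the order, and we do not claim an algorithm that is both deterministic and symmetric. A symmetric randomized version is noted after the proof.

Their Eqs. (9) and (10) identify average stability with generalization on average. For dependent data the two notions differ, by Example 1 in Section 4.1. Theorem 5 holds with either notion in (b), by its last sentence and Eq. (1). Their Theorem 13, which concerns a given AERM, is valid with the second notion, and we recover it in that form in Section 4.3.

**Theorem 6** *For an AERM, universal generalization on average, universal consistency and universal generalization are equivalent.*

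## 4. Detailed Proofs and Example

### 4.1. Example

This example is not used in the proofs.

**Example 1** *Let $\beta(1)=1$. There is a symmetric empirical risk minimizer that is universally consistent and universally generalizes, but is not universally average stable.*

**Proof:** Let $\mathcal Z=\{-1,0,1\}$, $\mathcal H=\{-1,1\}$ and $l(h,z)=-hz$. The rule $\mathscr A_S=\operatorname{sgn}(\sum_i z_i)$, with $\operatorname{sgn}(0)=1$, minimizes the empirical risk. As $\mathcal H$ is finite, Eq. (5) below shows that it is universally consistent and universally generalizes.

Let $z_t=\xi_t-\xi_{t-1}$, where the $\xi_t$ are independent fair bits. The mixing coefficients vanish for $m\ge2$, so this sequence is in $\Lambda$. Clearly $E[l(\mathscr A_S,z)]=0$. For $1<i<n$, the entries of $S^{i,z}$ sum to $D+z$, where $D=\xi_n-\xi_0-\xi_i+\xi_{i-1}$ and $D+2\sim\mathrm{Binomial}(4,1/2)$. Hence

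$$E[l(\mathscr A_{S^{i,z}},z)]=-\tfrac14E[\operatorname{sgn}(D+1)-\operatorname{sgn}(D-1)]=-\tfrac12\Pr[D\in\{-1,0\}]=-\tfrac5{16}$$

for every $n\ge3$. ■

### 4.2. Proof of Theorem 5

The implications (c)⇒(a)⇒(d) are immediate. The next two lemmas give (b)⇒(d) and (d)⇒(b),(c).

**Lemma 7 (AERM + average stability ⇒ i.i.d. learnability)** *A universally average stable AERM is consistent uniformly over i.i.d. sequences.*

**Proof:** For i.i.d. data, $(S^{i,z},z)$ has the same law as $(S,z_i)$. Therefore

$$E[R(\mathscr A_S)-\hat R_S(\mathscr A_S)]=\frac1n\sum_{i=1}^nE[l(\mathscr A_S,z)-l(\mathscr A_{S^{i,z}},z)],$$

and both terms on the right of Eq. (1) tend to $0$ uniformly. ■

**Lemma 8 (I.i.d. learnability ⇒ AERM + average stability + consistency)** *An i.i.d. learnable problem has an AERM $\mathscr A'$ that universally is average stable, is consistent and generalizes on average.*

**Proof:** Let $\mathscr A$ be the i.i.d. learner, and fix an integer $M\ge2$. Choose $k=k_M$ so that

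$$E_{w\sim Q^k}[R_Q(\mathscr A_w)-R_Q^*]\le B/M^2\quad\text{for every distribution }Q.$$

Put $q=Mk$, and consider any $n$ with $\delta(q,n)\le1/M$. This forces $q\le\sqrt n$, so Lemma 2 applies.

*The algorithm.* We order blocks by a measurable score $\phi:\mathcal Z^k\to\mathbb R$ such that

$$\phi(w)=\phi(w')\ \Longrightarrow\ l(\mathscr A_w,\cdot)=l(\mathscr A_{w'},\cdot).\tag{2}$$

On a standard Borel space, any measurable injection will do. In general, $(w,z)\mapsto l(\mathscr A_w,z)$, like any product-measurable real function, is measurable for the σ-algebra generated by countably many measurable rectangles $F_r\times F'_r$. Then $\phi=\sum_{r\ge1}3^{-r}\mathbf 1_{F_r}$ satisfies Eq. (2), because $\phi(w)$ determines which $F_r$ contain $w$.

Cut $x\in\mathcal Z^q$ into consecutive blocks $w_1,\dots,w_M\in\mathcal Z^k$. Let $C(x)=\mathscr A_{w_J}$, where $w_J$ is the first block of largest score. With $G$ the grid of Lemma 2, define

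$$\mathscr A'_S=C(G).$$

Excess risks are nonnegative, so that of $C(x)$ is at most the sum of those of $\mathscr A_{w_1},\dots,\mathscr A_{w_M}$. Thus

$$E_{x\sim Q^q}[R_Q(C(x))]\le R_Q^*+B/M\quad\text{for every distribution }Q.\tag{3}$$

*Risk bounds.* Let $\rho=E_{x\sim P^q}[R(C(x))]$, which is the mean of $l(C(x),z)$ under $P^{q+1}$. By Lemma 2, each of $(G,z)$, $(G,z_{I_0})$ and $(U,z_{I_0})$ has law within $1/M$ of $P^{q+1}$. Taking the mean of the same function under these three laws shows that

$$E[R(\mathscr A'_S)],\quad E[\hat R_S(\mathscr A'_S)],\quad E[\hat R_S(C(U))]\quad\text{are all within }2B/M\text{ of }\rho.\tag{4}$$

Eq. (3) with $Q=P$ gives $\rho\le R^*+B/M$. Given $S$, the resample $U$ is i.i.d. from the empirical distribution, so Eq. (3) also gives $E[\hat R_S(C(U))]\le E[\hat R_S^*]+B/M$. Together with Eq. (4), these yield

$$E[R(\mathscr A'_S)-R^*]\le\frac{3B}M,\qquad \big|E[R(\mathscr A'_S)-\hat R_S(\mathscr A'_S)]\big|\le\frac{4B}M,\qquad E[\hat R_S(\mathscr A'_S)-\hat R_S^*]\le\frac{5B}M.$$

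*Stability.* If $i$ is not a grid index, replacing $z_i$ by $z$ changes nothing. Otherwise it changes one block, say the $j$-th. By Eq. (2), the loss function of the output can change only if the largest score changes. This requires block $j$ to score strictly above all the others, either before or after the replacement.

If $(G,z)$ had law $P^{q+1}$, the blocks would be i.i.d. both before and after, and each of these two events would have probability at most $1/M$ by symmetry. Under the true law, their union therefore has probability at most $3/M$. Hence

$$E\big|l(\mathscr A'_S,z)-l(\mathscr A'_{S^{i,z}},z)\big|\le 6B/M\quad\text{for every }i\in[n].$$

*Choice of $M$.* At sample size $n$, use the largest $M\in\{2,\dots,n\}$ with $\delta(Mk_M,n)\le1/M$, and output a fixed hypothesis if there is none. Every fixed $M$ qualifies for all large $n$, so the chosen $M$ tends to infinity. It depends neither on the sequence in $\Lambda$ nor on the sampling times, so all four bounds tend to $0$ universally. ■

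This proves Theorem 5.

**Remark.** If internal randomness is allowed, one may output $C(U)$, whose law does not depend on the order of $S$. It is a universally consistent AERM by Lemma 2 and Eq. (3). It is stable because a given index is drawn with probability at most $q/n\le1/M$. Lemma 7 is unchanged, so the equivalences also hold within the class of symmetric randomized algorithms.

### 4.3. Proof of Theorem 6

For a fixed $h$, let $f=l(h,\cdot)-R(h)$. Lemma 2 with $q=1$ gives

$$E[(\hat R_S(h)-R(h))^2]=E[f(z_{I_0})f(z_{I_1})]\le8B^2\delta(1,n).\tag{5}$$

Generalization implies generalization on average, which for an AERM implies consistency by Eq. (1). It remains to show that a universally consistent AERM $\mathscr A$ universally generalizes. Put $X=\hat R_S(\mathscr A_S)-R(\mathscr A_S)$. All $o(1)$ terms below are universal.

The problem is learnable, so Lemma 8 supplies an AERM $\mathscr A'$ that generalizes on average. Thus $E[\hat R_S^*]\ge E[R(\mathscr A'_S)]-o(1)\ge R^*-o(1)$, and

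$$-E[X]\le E[R(\mathscr A_S)]-E[\hat R_S^*]\le o(1).$$

On the other hand, for every $h$,

$$X\le\big(\hat R_S(\mathscr A_S)-\hat R_S^*\big)+\big|\hat R_S(h)-R(h)\big|+\big(R(h)-R^*\big).$$

The right side is nonnegative, so it also bounds $X_+=\max(X,0)$. Taking expectations, using Eq. (5) and letting $R(h)\to R^*$ gives $E[X_+]=o(1)$. Hence $E|X|=2E[X_+]-E[X]=o(1)$. ■

## 5. Conclusion

Learnability from stationary β-mixing sequences is equivalent to the existence of a universally average stable AERM. In this paper, we proved this by running an i.i.d. learner on the largest of several blocks of spaced points. The dependence enters through a single estimate, which says that both a sparse grid and a small resample are nearly i.i.d.
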